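# Adaptive Regret for Time-Varying Dynamics without a Stabilizing Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online control of linear time-varying systems typically assume that the system is stable, or that stabilizing gains are supplied to the learner. We remove this assumption. An adaptive adversary picks new system matrices in every round and reveals them after the learner acts. We assume only that, in hindsight, time splits into intervals of length at least $\tau$, on each of which some unknown gain with $n$ entries makes the closed loop decay like $\kappa(1-\delta)^t$.

We show that the critical value of $\tau$ is $\Theta(\kappa n\log(\kappa/\delta)/\delta)$. Above it, a deterministic controller is exponentially stable and has regret $\tilde O(\sqrt{n|I|})+(\kappa/\delta)^{O(\kappa n)}$ on every interval $I$. Below it, no controller keeps the state bounded. The additive term is optimal up to the constant in its exponent. Both lower bounds hold when $\kappa$ exceeds a constant, $n\gtrsim\log\kappa$, and $\delta$ is polynomially small. The stability guarantee extends to output feedback, and the regret guarantee to a class of unstable nonlinear systems.

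## 1 Introduction

A feedback controller must keep the state bounded and make the cost small. Online learning has mostly addressed the second task. For a known linear time-invariant (LTI) system this loses little, because a stabilizing gain can be computed before the first round.

For a **linear time-varying** (LTV) system, whether a gain is stabilizing depends on matrices that have not yet appeared. When the system comes from linearizing nonlinear dynamics, those matrices even depend on the controller's own actions. Stabilization is then itself an online problem. This paper determines when it can be solved and what it costs.

### 1.1 The stabilizing controller in online control

In nonstochastic control [1], the learner chooses inputs $u_t$ for the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t \tag{1}$$
and pays convex costs $c_t(x_t,u_t)$. Disturbances and costs are adversarial. Gradu, Hazan and Minasyan [9] proposed measuring performance on LTV systems by *adaptive regret* [10], which compares the learner on each interval with the best policy for that interval.

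Their guarantees require a stable system, or a given sequence of gains $K_t$ that is *sequentially stabilizing*:
$$\Big\|\prod_{t\in J}(A_t+B_tK_t)\Big\|\le\kappa(1-\delta)^{|J|}\quad\text{for all intervals }J. \tag{2}$$
They suggest that the gains might be computed online, but give no procedure that ensures (2). Stabilizing each pair $(A_t,B_t)$ separately is not enough, since products of stable matrices can diverge. Later regret bounds for LTV systems make assumptions of the same kind [17, 24].

We ask: **can a learner compete with a stabilizing controller without being given one?**

### 1.2 Stabilizability in hindsight

We require only that a stabilizing gain exist for the sequence that actually occurred. The gain may change at unknown times, at least $\tau$ rounds apart. We call $\tau$ the *dwell time*.

This restricts how often the stabilizer changes, while the plant may change completely in every round. The condition covers plants that drift slowly or switch rarely among uniformly stabilizable systems. It also covers plants that move arbitrarily fast within an unknown set that one gain stabilizes. The smallest workable $\tau$ measures how long it takes to learn to stabilize.

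### 1.3 Contributions

Let $n$ be the number of entries of a gain, and suppose for now that all matrices have norm $O(1)$.

**Theorem 1.1 (Informal).** *Let $\Gamma\asymp\kappa n\log(\kappa/\delta)$.*

1. *If $\tau\gtrsim\Gamma/\delta$, a deterministic controller keeps the state bounded and has regret $\tilde O(\sqrt{n|I|})+e^{O(\Gamma)}$ on every interval $I$.*
2. *In the parameter range of Theorem 4.1, if $\tau\lesssim\Gamma/\delta$, every controller can be forced to diverge exponentially. Regret $e^{\Omega(\Gamma)}$ is unavoidable even if the stabilizer never changes.*

**Learning to stabilize.** Our algorithm writes the true state as an average of virtual states, one for each gain not yet refuted. Refuting a fraction $q$ of the gains disturbs the others in proportion to $q$. Among $N$ candidates these fractions sum to $O(\log N)$, whereas trying candidates one at a time can fail $N-1$ times.

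**A matching lower bound.** An adversary can use the plant to compute hash functions of the hidden gain. It can then double the state while ruling out only an $O(1/\kappa)$ fraction of the candidates. The optimal peak is therefore exponential in the overshoot constant $\kappa$, which enters earlier regret bounds only polynomially.

**Information and computation.** If the matrices are never revealed, learning to stabilize takes $2^{\Omega(n)}$ rounds. With revealed matrices, it is possible in polynomial time when the stabilizer has a quadratic Lyapunov function, and cryptographically hard in general. Against an oblivious adversary we also obtain square-root regret for the logarithmic growth of the closed loop, with no stabilizability assumption.

**Paper organization.** Section 2 defines the problem. Section 3 gives the algorithms and their guarantees, and Section 4 gives the lower bounds and further results. All proofs are in the appendices.

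### 1.4 Related work

**Adaptive stabilization.** Searching through controllers until one works goes back to Mårtensson [15] and Fu and Barmish [7]. Discarding controllers that the data contradict is the principle of unfalsified control [20]. Li et al. [13] combine such a search with regret guarantees for unknown systems, at an additive cost exponential in the number of destabilizing candidates. For a net of all gains, that cost is doubly exponential in $n$. Chen and Hazan [5] show that a start-up cost exponential in the dimension is necessary for unknown LTI systems.

For LTV systems, Qu et al. [19] stabilize online using full actuation or predictions of future matrices. Yu, Gupta and Wierman [23] treat unknown plants that change slowly or rarely. We need none of these conditions, although we do observe the matrices after acting. We know of no earlier matching bounds for stabilizability in hindsight.

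**Regret minimization for online control.** Our passage from stability to regret follows the counterfactual tracking method of Xu [22]. That method averages the trajectories of benchmark policies and steers toward the average with a corrective law computed from a known LTI system. Here the corrective law must be learned. Averaging closed-loop responses in place of gains also underlies system level synthesis [21]. For the weights we use the experts algorithm of Daniely and Mansour [6].

**Other tools.** Our elimination count is that of the halving algorithm [4]. Hashing adversaries appear in mistake bounds for bandit classification [14], and our hashing estimate is the leftover hash lemma [11]. The efficient algorithm combines a standard change of variables [3] with the ellipsoid method, as in [12]. The perturbation argument behind Theorem 4.5 is a discrete relative of Millionshchikov's method of rotations [16].

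## 2 Problem Setting and Preliminaries

**Notation.** Norms $\|\cdot\|$ are Euclidean or spectral. For a pair $z=(x,u)$ we write $|z|=\|x\|+\|u\|$. In matrix products, later times are on the left. $O(\cdot)$ hides absolute constants. In informal statements, $\tilde O(\cdot)$ also hides logarithms and polynomial factors in $\kappa$, $1/\delta$ and the policy memory. We use the standard fact that a ball of radius $L$ in a $k$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2L/\varepsilon)^k$.

### 2.1 Online LTV control

The state $x_t\in\mathbb R^{d_x}$ follows (1). In round $t$ the controller sees $C_t$ and an output $y_t=C_tx_t+v_t\in\mathbb R^{d_y}$, and picks $u_t\in\mathbb R^{d_u}$. The adversary, who sees everything so far, then picks $A_t,B_t,w_t,c_t$ and reveals $A_t,B_t,c_t$.

Except in Theorem 3.1, the state is fully observed: $C_t=I$ and $v_t=0$. In that case the controller can recover $w_t$.

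**Assumption 2.1.** For a known $L\ge2$, we have $\|A_t\|\le L$ and $\|B_t\|,\|C_t\|,\|w_t\|,\|x_1\|\le1$.

**Assumption 2.2.** Each $c_t$ is convex and satisfies $|c_t(z)-c_t(z')|\le\max\{1,|z|,|z'|\}\,|z-z'|$.

After scaling, this includes Lipschitz and quadratic costs. Define
$$\mathcal K=\{K\in\mathbb R^{d_u\times d_y}:\|K\|\le L\},\qquad n=d_ud_y,\qquad A_t^K=A_t+B_tKC_t,\qquad \Phi_J^K=\prod_{t\in J}A_t^K .$$
Note that $\|A_t^K\|\le2L$. Fix known parameters $\kappa\ge1$ and $\delta\in(0,1/2]$.

**Definition 2.1.** A gain $K\in\mathcal K$ is *$(\kappa,\delta)$-stabilizing on $I$* if $\|\Phi^K_J\|\le\kappa(1-\delta)^{|J|}$ for all intervals $J\subseteq I$. A sequence of system matrices is *$(\kappa,\delta,\tau)$-stabilizable in hindsight* if time can be partitioned into intervals, called pieces, such that each piece has a $(\kappa,\delta)$-stabilizing gain and every piece but the last has length at least $\tau$.

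A sequence stabilized by a single gain satisfies the definition for every $\tau$. The controller knows neither the gains nor the pieces. Throughout,
$$\rho=1-\delta/2,\qquad \Gamma=11L\kappa\big(1+n\ln(1+4L\kappa/\delta)\big). \tag{3}$$

**Definition 2.2.** Fix a memory $H\ge0$. The class $\Pi_I$ consists of the disturbance-action policies
$$u_t=Kx_t+\sum_{j=1}^HM^{[j]}w_{t-j},\qquad \sum_j\|M^{[j]}\|\le L,$$
where $K$ is any gain that is $(\kappa,\delta)$-stabilizing on $I$, and $w_t=0$ for $t\le0$. We write $z_t^\pi=(x_t^\pi,u_t^\pi)$ for the trajectory of $\pi$ started from state zero at the beginning of $I$.

The gain $K$ is part of the comparator and is chosen in hindsight. We restart the comparator because it may have been unstable before $I$. Starting it from $x$ instead changes its total cost by at most $\mathrm{poly}(L\kappa/\delta)(1+\|x\|^2)$.

### 2.2 Experts with movement costs

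**Fact 2.1 (Daniely and Mansour [6]).** *Suppose $N$ experts have losses $\ell_t(i)$ in a known interval of length $b$. There is a deterministic online algorithm producing distributions $p_t$ such that, for all intervals $I\subseteq[T]$,*
$$\sum_{t\in I}\big(\langle p_t,\ell_t\rangle+b\|p_{t+1}-p_t\|_1\big)\le\min_i\sum_{t\in I}\ell_t(i)+O\big(b\sqrt{|I|\log(NT)}\big).$$

When the losses are fixed in advance, one can sample *lazily*, as in [8]: a maximal coupling gives $i_t\sim p_t$ with $\Pr[i_{t+1}\ne i_t]=\frac12\|p_{t+1}-p_t\|_1$.

## 3 Online Control without a Stabilizing Controller

Let $\mathcal N$ be a $\delta/(2\kappa)$-net of $\mathcal K$ of size at most $(1+4L\kappa/\delta)^n$. The revealed matrices show which gains in $\mathcal N$ have already failed. The difficulty is to combine the remaining ones. Their average need not be stabilizing, and if we follow just one, the adversary can refute that one alone.

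Algorithm 1 gives each surviving gain $K$ a virtual state $x_t+o_t^K$ and plays the average of the virtual inputs. The offsets $o_t^K$ always average to zero. They can be computed without knowing $x_t$ or $w_t$.

**Algorithm 1: Averaged closed loops**

Set $b=1$, $S_1=\mathcal N$ and $o_1^K=0$ for all $K$. In round $t$:

1. Compute $u_t^K=K(y_t+C_to_t^K)$ for $K\in S_t$, and play their average $u_t$.
2. Observe $A_t,B_t$, and set $\tilde o^K=A_to_t^K+B_t(u_t^K-u_t)$.
3. Let $S_t'=\{K\in S_t:\ \|\Phi^K_{[s,t]}\|\le\kappa\rho^{t-s+1}\text{ for all }s\in[b,t]\}$.
4. If $S'_t\neq\emptyset$, *recenter*: let $m_t$ be the average of $\tilde o^K$ over $S_t'$, and set $S_{t+1}=S_t'$ and $o_{t+1}^K=\tilde o^K-m_t$.
5. Otherwise *start a new phase*: set $b=t+1$, $S_{t+1}=\mathcal N$ and $o_{t+1}^K=0$ for all $K$.

**Theorem 3.1 (Stabilization).** *Suppose the realized sequence is $(\kappa,\delta,\tau)$-stabilizable in hindsight with $\tau\ge4\Gamma/\delta$. Then Algorithm 1, using only output feedback, ensures for all $t$ that*
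$$\|x_t\|\le\kappa e^{2\Gamma}\Big(e^{-\delta(t-1)/4}\|x_1\|+\sum_{s<t}e^{-\delta(t-1-s)/4}\big(\|w_s\|+3L\|v_s\|\big)\Big).$$

**Remark 3.1.** The bound depends on neither the horizon nor the state dimension. It also covers linear dynamic controllers of order $k$, with $n=(d_u+k)(d_y+k)$: append $k$ observed state coordinates that are overwritten by $k$ new inputs.

**Remark 3.2.** Suppose some unknown sequence $K_t\in\mathcal K$ satisfies (2) and $\|K_{t+1}-K_t\|\le\delta/(2\kappa\tau)$. Then the system is $(\kappa,\delta/2,\tau)$-stabilizable in hindsight, by Lemma A.1. So the theorem also covers drifting stabilizers.

*Proof sketch.* Each virtual state follows the closed loop of its own gain, with the recentering vector as an extra disturbance. If a fraction $q_t$ of the gains is refuted, this vector has size $O(Lq_t)$ relative to the virtual states. A common bound on those states therefore grows by a factor of at most $\rho+4L\kappa q_t$. On each piece, $\sum_tq_t=O(\log|\mathcal N|)$. A piece thus costs a factor $e^\Gamma$, which a dwell time of order $\Gamma/\delta$ repays. ∎

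**From stability to regret.** An *expert* is a causal rule that proposes pairs $z_t^i=(x_t^i,u_t^i)$ with $|z_t^i|\le R$. Its proposals need not obey the dynamics. We charge it for the *defect*
$$d_t(i)=\|A_tx_t^i+B_tu_t^i+w_t-x_{t+1}^i\|.$$
A policy defines an expert that proposes the policy's simulated pair when that pair has size at most $R$, and proposes zero otherwise.

**Algorithm 2: Tracking with a learned stabilizer**

In round $t$:

1. Obtain $p_t$ from Fact 2.1, and form $\bar z_t=(\bar x_t,\bar u_t)=\sum_ip_t(i)z_t^i$.
2. Give $e_t=x_t-\bar x_t$ to Algorithm 1 as its observation, receive its action $\nu_t$, and play $u_t=\bar u_t+\nu_t$.
3. Pass $A_t,B_t$ to Algorithm 1, and assign the losses $\ell_t(i)=c_t(z_t^i)-c_t(0)+2R^3d_t(i)$.

**Theorem 3.2 (Adaptive regret).** *Let $R=5L^2\kappa/\delta$, and suppose the realized sequence is $(\kappa,\delta,\tau)$-stabilizable in hindsight with $\tau\ge4\Gamma/\delta$. With the experts specified in Appendix A.2, Algorithm 2 satisfies, for every interval $I\subseteq[T]$ and every $\pi\in\Pi_I$,*
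$$\sum_{t\in I}c_t(x_t,u_t)-\sum_{t\in I}c_t(z_t^\pi)\le O\Big(R^5\sqrt{(H+1)\,n\,|I|\log(RT)}\Big)+e^{O(\Gamma)}.$$

The exponential term is additive and independent of $T$. We have not optimized the power of $R$.

**Application to nonlinear dynamics.** The authors of [9] ask which nonlinear systems can be controlled through an LTV approximation. Theorem 3.1 allows the matrices to depend on the current action, and this yields a sufficient condition.

Let $x_{t+1}=f_t(x_t,u_t)$, where the $C^1$ maps $f_t$ and the costs are fixed in advance and revealed after each action. Assume $\|f_t(0)\|\le1$, $\|\partial_xf_t\|\le L$ and $\|\partial_uf_t\|\le1$. Let $\mathcal J_t$ be the closed convex hull of the Jacobians of $f_t$.

**Corollary 3.3.** *Suppose every sequence $(A_t,B_t)\in\mathcal J_t$ has a $(\kappa,\delta)$-stabilizing gain on $[T]$. Given $N$ causal policies and $R\ge5L^2\kappa/\delta$, a randomized controller has expected regret*
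$$O\big(R^5\sqrt{|I|\log(NT)}\big)+R^2e^{O(\Gamma)}$$
*on every interval $I$, against each of these policies whose trajectory on the nonlinear system satisfies $|z_t^\pi|\le R$ on $I$.*

## 4 Lower Bounds and Additional Results

The dwell time and the additive term of Section 3 are both necessary.

**Theorem 4.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L=2$, $d_x\ge6$, $d_u\ge2$, $\kappa\ge2^{16}$, $n\ge84\log_2\kappa$ and $\delta\le\min\{n^{-6},1/\kappa\}$. Consider any controller, possibly randomized, even one that sees $(A_t,B_t)$ before choosing $u_t$. With $w_t\equiv0$, an adversary can force either of the following outcomes.*

1. *The sequence is $(\kappa,\delta,c\Gamma/\delta)$-stabilizable in hindsight, yet $\max_{s\le t}\|x_s\|\ge2^{\delta(t-1)-1}$ for all $t$.*
2. *For a given $T\ge\Gamma/\delta$, one gain is $(\kappa,\delta)$-stabilizing on all of $[T]$, yet the peak state and the regret for $c_t(x,u)=\|x\|$ are at least $e^{c\Gamma}$.*

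At the price of logarithmic factors, the condition on $\delta$ can be relaxed to $\delta\le c/(\sqrt n\log\kappa)$; see Remark B.1.

**Hidden matrices.** Observing the matrices after acting is essential. Without it, learning to stabilize takes exponentially long.

**Theorem 4.2.** *Suppose the controller sees only the state, and $\delta\le1/(6n^{3/2})$. Let $T=2^{n-1}$. For every controller, a randomized adversary forces $\|x_t\|=(1+\delta)^{t-1}$ for all $t\le T$, while with probability at least $1/2$ one gain is $(4,\delta)$-stabilizing on $[T]$.*

**Efficient implementation.** Algorithm 1 takes time exponential in $n$. This can be avoided when each piece has a quadratic Lyapunov function, even an unknown one.

**Theorem 4.3.** *Let $D=d_x^2+d_xd_u$. There is $\Gamma'=O(D^2\log^2(DL\kappa/\delta))$ such that the following holds. Suppose all pieces but the last have length at least $4\Gamma'/\delta$. Suppose each piece has some $K\in\mathcal K$ and $I\preceq Q\preceq\kappa^2I$ with $\|Q^{-1/2}A_t^KQ^{1/2}\|\le1-\delta$ throughout. Then an online algorithm, using polynomially many arithmetic operations per round, outputs gains $K_t$ with*
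$$\Big\|\prod_{t\in J}(A_t+B_tK_t)\Big\|\le e^{2\Gamma'-\delta|J|/4}\quad\text{for all intervals }J.$$

These gains satisfy a condition of the form (2), as required in [9]. Without extra structure, no efficient controller learns to stabilize in polynomially many rounds.

**Theorem 4.4.** *Assume pseudorandom functions computable in $\mathsf{NC}^1$ exist, as follows from the decisional Diffie–Hellman assumption [18]. Let $d_u=1$. There are $\kappa=O(1)$ and $\delta=1/\mathrm{poly}(d_x)$ such that the following holds for every polynomial-time controller and every polynomial horizon $T\ge d_x/\delta$. An adversary produces a sequence on which one gain is $(\kappa,\delta)$-stabilizing throughout, and with probability $1-o(1)$ the state reaches norm $2^{\Omega(\delta T)}$.*

**Regret for the growth rate.** If no gain is stabilizing, one can still try to match the slowest growth in hindsight. Some regularization is needed. For example, let $A_1$ be uniform on $[-1,1]$ and $B_1=1$, followed by $A_t=2$ and $B_t=0$. The gain $-A_1$ zeroes the state, while every learner diverges almost surely. We therefore let the comparator face a tiny model error:
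$$\Lambda_\varepsilon(K,I)=\ln\max_{\|\Delta_t\|\le\varepsilon}\Big\|\prod_{t\in I}(A_t^K+\Delta_t)\Big\|.$$

**Theorem 4.5.** *Let $\varepsilon\in(0,1]$ and $b=\ln(6L/\varepsilon)$. A randomized online algorithm outputs gains $K_t\in\mathcal K$ such that, for every matrix sequence fixed in advance and every interval $I\subseteq[T]$,*
$$\mathbb E\ln\Big\|\prod_{t\in I}A_t^{K_t}\Big\|\le\min_{K\in\mathcal K}\Lambda_\varepsilon(K,I)+O\Big(b\sqrt{|I|(nb+\log T)}\Big).$$

Take $\varepsilon=\delta/(2\kappa)$. On an interval with a stabilizing gain, Lemma A.1 makes the right side negative once $|I|\ge n\delta^{-2}\,\mathrm{polylog}(L\kappa T/\delta)$. So the linear dependence on $\kappa$ in Theorem 4.1 comes from the adaptivity of the adversary.

## 5 Conclusion

Online control of LTV systems does not require a given stabilizer. It suffices that one exists in hindsight and changes at most once in order $\kappa n\log(\kappa/\delta)/\delta$ rounds, and this rate is optimal in the range of Theorem 4.1.

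Our lower bound needs $\delta$ to shrink with the dimension, and we do not know the right dependence on dimension when $\kappa$ and $\delta$ are both constant. The optimal dwell time under a quadratic Lyapunov function is also open.

## Appendix A: Stability and Adaptive Regret

### A.1 Stabilization

**Lemma A.1.** *If $K$ is $(\kappa,\delta)$-stabilizing on $I$ and $\|\Delta_t\|\le\varepsilon$, then*
$$\Big\|\prod_{t\in J}(A_t^K+\Delta_t)\Big\|\le\kappa(1-\delta+\kappa\varepsilon)^{|J|}$$
*for all intervals $J\subseteq I$. In particular, every gain in $\mathcal K$ within $\delta/(2\kappa)$ of $K$ is $(\kappa,\delta/2)$-stabilizing on $I$.*

*Proof.* Expand the product. A term with $k$ factors $\Delta_t$ has norm at most $\kappa^{k+1}\varepsilon^k(1-\delta)^{|J|-k}$. Sum with the binomial theorem. ∎

For Algorithm 1, let $q_t=1-|S_t'|/|S_t|$ and $\omega_t=\|w_t\|+3L\|v_t\|$. Define
$$E_1=\|x_1\|,\qquad E_{t+1}=(\rho+4L\kappa q_t)E_t+\omega_t. \tag{4}$$
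This subsection uses no bound on $x_1$, $w_t$ or $v_t$.

**Lemma A.2.** *For all $t$, we have $\|x_t\|\le\kappa E_t$ and $\|u_t\|\le L(\kappa E_t+\|v_t\|)$.*

*Proof.* Let $\xi_t^K=x_t+o_t^K$. Then $x_t$ is the average of $\xi_t^K$ over $S_t$, and $u_t^K=K(C_t\xi_t^K+v_t)$. It suffices to prove the following two statements, which we do by joint induction on $t$:

- $\|\xi_t^K\|\le\kappa E_t$ for all $K\in S_t$;
- $\|x_t\|\le E_t$ if a phase starts at $t$.

Both hold at $t=1$. For the inductive step, put
$$\tilde\xi^K=x_{t+1}+\tilde o^K=A_t^K\xi_t^K+B_tKv_t+w_t .$$
The vectors $\tilde o^K$ average to zero over $S_t$, so the vectors $\tilde\xi^K$ average to $x_{t+1}$. By induction,
$$\|\tilde\xi^K-w_t\|\le2L\kappa E_t+L\|v_t\|. \tag{5}$$

If a phase starts at $t+1$, then $q_t=1$, and (5) gives $\|x_{t+1}\|\le E_{t+1}$. All virtual states equal $x_{t+1}$, so both statements hold.

Otherwise,
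$$m_t=\operatorname{avg}_{S_t'}\tilde\xi^K-\operatorname{avg}_{S_t}\tilde\xi^K=q_t\big(\operatorname{avg}_{S_t'}\tilde\xi^K-\operatorname{avg}_{S_t\setminus S_t'}\tilde\xi^K\big),$$
where the right side is read as zero if $q_t=0$. By (5), $\|m_t\|\le4L\kappa q_tE_t+2L\|v_t\|$. Hence, for $K\in S_{t+1}$,
$$\xi_{t+1}^K=A_t^K\xi_t^K+g_t^K,\qquad\|g_t^K\|\le4L\kappa q_tE_t+\omega_t .$$
Unroll this to the start $b$ of the phase, where $\xi_b^K=x_b$. Since $K$ passed the test in step 3,
$$\|\xi_{t+1}^K\|\le\kappa\Big(\rho^{t+1-b}E_b+\sum_{s=b}^t\rho^{t-s}(4L\kappa q_sE_s+\omega_s)\Big)=\kappa E_{t+1}.\qquad∎$$

**Lemma A.3.** *If some gain is $(\kappa,\delta)$-stabilizing on $I$, then $\frac{4L\kappa}{\rho}\sum_{t\in I}q_t\le\Gamma$.*

*Proof.* We have $q_t\le\sum_{k=|S_t'|+1}^{|S_t|}1/k$. So the $q_t$ of one phase sum to at most $1+\ln|\mathcal N|$.

By Lemma A.1, some net point is $(\kappa,\delta/2)$-stabilizing on $I$. In a phase that starts inside $I$, this point passes every test performed during $I$. Thus $I$ meets at most two phases. The claim follows from $\rho\ge3/4$ and (3). ∎

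*Proof of Theorem 3.1.* An interval $J$ meets at most $2+|J|/\tau$ pieces. By Lemma A.3,
$$\prod_{t\in J}(\rho+4L\kappa q_t)\le\rho^{|J|}e^{\Gamma(2+|J|/\tau)}\le e^{2\Gamma-\delta|J|/4}. \tag{6}$$
Unroll (4) and apply Lemma A.2. ∎

### A.2 Regret

**Lemma A.4 (Tracking).** *Let $R\ge5L^2\kappa/\delta$ and $|\bar z_t|\le R$. Suppose the controller acts as in step 2 of Algorithm 2, and*
$$e_{t+1}=A_te_t+B_t\nu_t+\zeta_t,\qquad\|\zeta_t\|\le2LR,$$
*where $(A_t,B_t)$ are the matrices passed to Algorithm 1. Suppose these are $(\kappa,\delta,\tau)$-stabilizable in hindsight with $\tau\ge4\Gamma/\delta$. Then, on every interval $I$ that has a $(\kappa,\delta)$-stabilizing gain,*
$$\sum_{t\in I}\big(c_t(x_t,u_t)-c_t(\bar z_t)\big)\le2R^3\sum_{t\in I}\|\zeta_t\|+R^2e^{O(\Gamma)}.$$

*Proof.* Define $E_t$ by (4) for the system with state $e_t$ and disturbance $\zeta_t$. Since $\|e_1\|\le2LR$, inequality (6) gives $E_t\le\bar E:=10LRe^{2\Gamma}/\delta$.

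On $I=[r,s]$, split $E_t=F_t+G_t$, where
$$F_r=0,\quad F_{t+1}=\rho F_t+\|\zeta_t\|,\qquad G_r=E_r,\quad G_{t+1}=\rho G_t+4L\kappa q_tE_t .$$
Then $F_t\le4LR/\delta$ and $\sum_IF_t\le\frac2\delta\sum_I\|\zeta_t\|$. By Lemma A.3 and $L\kappa/\delta\le e^\Gamma$,
$$\sum_IG_t\le\tfrac2\delta(1+\Gamma)\bar E=Re^{O(\Gamma)}.$$

Lemma A.2 gives $|(x_t,u_t)-\bar z_t|\le2L\kappa E_t$. By Assumption 2.2,
$$c_t(x_t,u_t)-c_t(\bar z_t)\le2L\kappa R(F_t+G_t)+8L^2\kappa^2(F_t^2+G_t^2).$$
The terms in $G_t$ sum to $R^2e^{O(\Gamma)}$. The terms in $F_t$ sum to at most $68L^3\kappa^2R\,\delta^{-2}\sum_I\|\zeta_t\|$, and this coefficient is at most $2R^3$. ∎

*Proof of Theorem 3.2.* **Regret against an expert.** In Algorithm 2, the error equation holds with
$$\zeta_t=A_t\bar x_t+B_t\bar u_t+w_t-\bar x_{t+1}.$$
Both $\|\zeta_t\|$ and $d_t(i)$ are at most $LR+1+R\le2LR$. Moreover,
$$\|\zeta_t\|\le\langle p_t,d_t\rangle+R\|p_{t+1}-p_t\|_1,\qquad c_t(\bar z_t)\le\sum_ip_t(i)c_t(z_t^i). \tag{7}$$
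The losses lie in $[-R^5,2R^5]$. Suppose $I=[r,s]$ has a stabilizing gain and expert $i$ has zero defect on $[r,s-1]$. Combining Lemma A.4, (7) and Fact 2.1 with $b=3R^5$ gives
$$\sum_{t\in I}\big(c_t(x_t,u_t)-c_t(z_t^i)\big)\le O\big(R^5\sqrt{|I|\log(NT)}\big)+R^2e^{O(\Gamma)}, \tag{8}$$
where $N$ is the number of experts. The defect in round $s$ contributes at most $R^5$.

**Choice of experts.** Let $\varepsilon=1/(R^3T)$. Take an $\varepsilon$-net of the parameters $(K,M)$ in the norm $\max\{\|K\|,\sum_j\|M^{[j]}\|\}$. For each net point and each $r\le T$, include an expert that proposes zero before round $r$ and then simulates that policy from state zero, truncated at size $R$ as in Section 3. Then $\log N=O((H+1)n\log(RT))$.

Fix $\pi=(K,M)\in\Pi_I$, and let $z_t'=(x_t',u_t')$ be the trajectory of a nearest net point, started at $r$. Its gain is $(\kappa,\delta/2)$-stabilizing on $I$ by Lemma A.1. So both policies have states of norm at most $2\kappa(1+L)/\delta$, and $|z_t'|,|z_t^\pi|\le R$ on $I$. In particular, the expert is not truncated on $I$, and (8) applies.

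Finally, $u_t'$ differs from $Kx_t'+\sum_jM^{[j]}w_{t-j}$ by at most $\varepsilon(\|x_t'\|+1)\le\varepsilon R$. Stability of $K$ gives
$$|z_t'-z_t^\pi|\le\varepsilon R\big((1+L)\kappa/\delta+1\big)\le\varepsilon R^2.$$
The total costs differ by at most $T\varepsilon R^3=1$. Since $R=e^{O(\Gamma)}$, the theorem follows. ∎

*Proof of Corollary 3.3.* Use the $N$ policies as experts, with defects $d_t(i)=\|f_t(z_t^i)-x_{t+1}^i\|\le2LR$. The losses do not depend on the learner's randomness. Sample $i_t\sim p_t$ lazily and set $\bar z_t=z_t^{i_t}$. With $z_t=(x_t,u_t)$, pass to Algorithm 1 the matrices
$$(A_t,B_t)=\int_0^1Df_t\big(\bar z_t+\theta(z_t-\bar z_t)\big)\,d\theta\in\mathcal J_t .$$
The error equation then holds exactly, with $\zeta_t=f_t(\bar z_t)-\bar x_{t+1}$ and $\|\zeta_t\|\le2LR$. So Lemma A.4 applies to every realization.

Since $\|\zeta_t\|\le d_t(i_t)+2R\,\mathbf 1[i_{t+1}\ne i_t]$, both inequalities in (7) hold in expectation. Hence so does (8). ∎

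## Appendix B: Lower Bounds

### B.1 Proof of Theorem 4.1

**Parameters.** Let $m=\lfloor d_x/2\rfloor-2$, $m'=\lfloor d_u/2\rfloor$ and $n'=mm'\ge n/21$. Set
$$Y=\lceil\sqrt{n'}\rceil,\qquad h=\lfloor\log_2\kappa\rfloor-13,\qquad g=\lfloor\tfrac12\log_2(1/\delta)\rfloor,\qquad P=\lfloor1/\delta\rfloor .$$
Then $3\le h\le n'/4$.

Pair up real coordinates so that the state is $(a,r,s)\in\mathbb C^m\times\mathbb C\times\mathbb C$ and the input is $u\in\mathbb C^{m'}$. Leftover state coordinates are mapped to zero, and leftover inputs are ignored. In this appendix, $e_j$ is the $j$-th standard basis vector. The initial state is $(0,1,0)$.

For $\theta\in\{0,\dots,2^g-1\}^{m'\times m}$, define a gain by
$$K_\theta(a,r,s)=\Omega a/Y,\qquad\Omega_{ij}=\exp(2\pi\mathrm i\,\theta_{ij}/2^g).$$
Its norm is at most $\sqrt{n'}/Y\le1$.

The adversary fixes the binary digits of $\theta$ in *levels* $\ell=0,\dots,g-1$, least significant first. During level $\ell$, the residues $\theta'_{ij}=\theta_{ij}\bmod2^\ell$ are already fixed. The vector $\beta\in\mathbb F_2^{n'}$ of $\ell$-th digits is chosen at the end of the level. Every round below has $\|A_t\|\le2$ and $\|B_t\|\le1$.

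**Multiplication by an entry.** A *multiplication* for $(i,j)$ takes $Y+2$ rounds:

1. $(a,r,s)\leftarrow(se_j,r,0)$;
2. $(a,r,s)\leftarrow(a_je_j,r,s+u_i)$, repeated $Y$ times;
3. $(a,r,s)\leftarrow(0,r,\phi s)$, where $\phi=\exp(-2\pi\mathrm i\,\theta'_{ij}/2^g)$.

Under $K_\theta$, a run of $k$ rounds of step 2, with $1\le k\le Y$, acts as
$$(a,r,s)\mapsto\Big(a_je_j,\ r,\ s+\tfrac1Y(\Omega a)_i+\tfrac{k-1}Y\Omega_{ij}a_j\Big).$$
So any product of consecutive closed-loop matrices within a multiplication has norm at most 3. A complete multiplication acts as $(a,r,s)\mapsto(0,r,\phi\Omega_{ij}s)$ and has norm 1.

Repeating it $2^{g-\ell-1}$ times multiplies $s$ by
$$\exp\big(2\pi\mathrm i(\theta_{ij}-\theta'_{ij})/2^{\ell+1}\big)=(-1)^{\beta_{ij}},$$
whatever the higher digits turn out to be.

**Parity tests.** A *test* for $\chi\in\mathbb F_2^{n'}$ has three stages:

1. set $(a,r,s)\leftarrow(0,r,r)$;
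2. perform the $2^{g-\ell-1}$ multiplications for each entry in the support of $\chi$;
3. set $(a,r,s)\leftarrow\big(0,\tfrac12(r+(-1)^\sigma s),0\big)$.

The adversary picks $\sigma\in\mathbb F_2$ to maximize the new $|r|$ on the actual state. Inputs never enter $r$ in stage 2, and $\max_\pm|r\pm s|\ge|r|$. So **for every controller, a test leaves at least half of $|r|$**.

Under $K_\theta$, a complete test acts as
$$(a,r,s)\mapsto\big(0,\ r\cdot\mathbf 1[\langle\chi,\beta\rangle=\sigma],\ 0\big). \tag{9}$$
A product within a test involves at most two incomplete multiplications. It therefore has norm at most $9\sqrt2<13$.

**Cycles.** A *cycle* uses a matrix $X\in\mathbb F_2^{h\times n'}$. It begins with $h+1$ doubling rounds $(a,r,s)\leftarrow(0,2r,0)$. It then tests each row of $X$. Idle rounds $(a,r,s)\leftarrow(0,r,0)$ pad its length to $P$. There is room for this, since
$$h+1+h\big(2+n'2^{g-1}(Y+2)\big)\le2^gn^3\le1/\delta .$$

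For every controller, a cycle at least doubles $|r|$. Let $\boldsymbol\sigma\in\mathbb F_2^h$ collect the adversary's choices in the cycle. By (9), the closed-loop product over its tests is zero under $K_\theta$ whenever $X\beta\ne\boldsymbol\sigma$.

**Choosing the hashes.** At the start of a level, let $V=\mathbb F_2^{n'}$. After each cycle, remove from $V$ all $\beta$ with $X\beta=\boldsymbol\sigma$.

Suppose $|V|\ge4^h$. For a uniformly random $X$, let $f_{\boldsymbol\sigma}$ be the fraction of $V$ mapped to $\boldsymbol\sigma$. Distinct vectors collide with probability $2^{-h}$, so
$$\mathbb E\sum_{\boldsymbol\sigma}(f_{\boldsymbol\sigma}-2^{-h})^2\le1/|V|\le4^{-h}.$$
Hence some $X$ has $f_{\boldsymbol\sigma}\le2^{1-h}$ for all $\boldsymbol\sigma$. The adversary uses such an $X$. Each cycle then keeps a fraction at least $1-2^{1-h}\ge2^{-2^{2-h}}$ of $V$.

It follows that $|V|\ge2^{n'/2}\ge4^h$ throughout $2^{h-3}n'$ cycles. After that many cycles, the adversary fixes any $\beta\in V$ and moves to the next level. The $g$ levels form one piece, which has
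$$Z=g\,2^{h-3}n'=\Theta\big(\kappa n\log(1/\delta)\big)$$
cycles. We have $Z\le\Gamma$, and $Z=\Theta(\Gamma)$ because $\kappa\le1/\delta$.

**The final gain is stabilizing.** For the resulting $\theta$, every cycle of the piece has $X\beta\ne\boldsymbol\sigma$. Consider a subinterval of the piece with nonzero closed-loop product. It cannot contain all the tests of any cycle. So it has length at most $2P$, contains doubling rounds from at most one cycle, and contains at most two incomplete tests. Its product has norm at most
$$169\cdot2^{h+1}\le\kappa/16\le\kappa(1-\delta)^{2P}.$$
Thus $K_\theta$ is $(\kappa,\delta)$-stabilizing on the piece.

**Conclusion.** The matrices of round $t$ depend only on $x_t$ and the past, so they may be announced before $u_t$.

For part 1, concatenate pieces, each with its own $\theta$. A piece has length $ZP=\Omega(\Gamma/\delta)$, and $|r|$ at least doubles every $P$ rounds.

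For part 2, play one piece and then set $A_t=B_t=0$. The state reaches norm $2^{Z-1}$ within the horizon. The comparator $K_\theta$ pays zero, or at most $\kappa/\delta$ if started from $x_1$. ∎

**Remark B.1.** For larger $\delta$, take $g=1$ and split the $n'$ digits into blocks of $h$. Let a cycle test the digits of one block individually. After $2^h-1$ cycles, some value of that block is still allowed. This gives $\Omega(\kappa n/\log\kappa)$ cycles, each needing only $O(\sqrt n\log\kappa)$ rounds before padding.

### B.2 Proof of Theorem 4.2

Let $\alpha=n^{-1/2}$, $\gamma=1+\delta$ and $K=\alpha\Sigma$, where $\Sigma$ is uniform on $\{\pm1\}^{d_u\times d_x}$. Let $(i_t,j_t)$ sweep cyclically through the $n$ entries. The adversary maintains $x_t=\gamma^{t-1}e_{j_t}$.

Regard the sign of $(u_t)_{i_t}$ as a guess of $\Sigma_{i_tj_t}$, counting zero as positive. Put $\eta_t=(u_t-Kx_t)_{i_t}/\gamma^{t-1}$. A wrong guess gives $|\eta_t|\ge\alpha$.

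- If the guess is right, choose $A_t^K=\gamma e_{j_{t+1}}e_{j_t}^\top$ and $B_t=0$.
- If it is wrong, choose $A_t^K=\gamma(1-\frac\alpha2)e_{j_{t+1}}e_{j_t}^\top$ and $B_t=\frac{\gamma\alpha}{2\eta_t}e_{j_{t+1}}e_{i_t}^\top$.

In both cases set $A_t=A_t^K-B_tK$. Then $\|B_t\|\le1$, $\|A_t\|\le2$, and
$$x_{t+1}=A_t^Kx_t+B_t(u_t-Kx_t)=\gamma^te_{j_{t+1}}.$$

The observations do not depend on $\Sigma$, so neither do the guesses. By a union bound, with probability at least $1-T2^{-n}=1/2$ every complete sweep contains a wrong guess. On that event, the closed-loop product over any $k$ consecutive rounds has norm at most
$$\gamma^k(1-\alpha/2)^{k/n-2}\le4e^{k(\delta-\alpha/(2n))}\le4e^{-2\delta k}\le4(1-\delta)^k.\qquad∎$$

### B.3 Proof of Theorem 4.4

Let $F_\beta$ be a one-bit pseudorandom function with key $\beta\in\{0,1\}^m$. By Barrington's theorem [2], for each input $\iota$ one can construct a width-5 permutation branching program of polynomial length that reads $\beta$. It evaluates to the identity if $F_\beta(\iota)=1$, and to a 5-cycle otherwise. Each instruction factors into a fixed permutation and at most four transpositions conditioned on a key bit.

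The state is $(a,r_0,r)\in\mathbb R^m\times\mathbb R\times\mathbb R^5$, initially $(0,1,0)$. The hidden gain is $u=\langle\beta,a\rangle/Y$ with $Y=\lceil\sqrt m\rceil$. Coordinates not mentioned in an update are kept.

To swap $r_k$ and $r_l$ conditioned on $\beta_j$, first set $a\leftarrow\frac12(r_k-r_l)e_j$. Then repeat
$$a\leftarrow a_je_j,\qquad r\leftarrow r-\tfrac u2(e_k-e_l)$$
for $4Y$ rounds, and finally erase $a$. Under the hidden gain this performs the conditional swap exactly. Its partial products have norm $O(1)$, as in B.1.

Cycle $\iota=1,2,\dots$ has four stages:

1. Set $a\leftarrow0$ and $r\leftarrow r_0e_1$.
2. Run the program for $\iota$. Under the hidden gain, this leaves $r_1=F_\beta(\iota)r_0$.
3. Set $r_1\leftarrow r_1-F_\beta(\iota)r_0$, and then double $r_1$ six times.
4. Set $r_0\leftarrow\frac12(r_0\pm r_1)$, with the sign maximizing $|r_0|$, and erase all other coordinates.

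Pad the cycles to a common length $P=\mathrm{poly}(m)$. All rounds have $\|A_t\|\le2$ and $\|B_t\|\le1$. Under the hidden gain, a complete cycle has norm $1/2$, and products within a cycle have norm $O(1)$. So the gain is $(O(1),\delta)$-stabilizing for $\delta=1/(2P)$.

For any controller, regard $\mathbf 1[r_1/r_0\ge1/2]$ after stage 2 as a guess of $F_\beta(\iota)$. A wrong guess multiplies $|r_0|$ by at least 16. A right guess multiplies it by at least $1/2$.

The interaction can be simulated in polynomial time with oracle access to $F_\beta$, querying $\iota$ only after the guess is made. For a truly random function, at least a third of the $k=\lfloor T/P\rfloor\ge d_x$ guesses are wrong with probability $1-e^{-\Omega(k)}$. By pseudorandomness, the same holds for $F_\beta$ with probability $1-o(1)$. On that event, $|r_0|\ge2^{2k/3}$. ∎

## Appendix C: Additional Details

### C.1 Proof of Theorem 4.3

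With $W=KQ$, the condition $\|Q^{-1/2}A_t^KQ^{1/2}\|\le\rho$ is equivalent to
$$\begin{pmatrix}\rho Q&A_tQ+B_tW\\(A_tQ+B_tW)^\top&\rho Q\end{pmatrix}\succeq0, \tag{10}$$
which is convex in $(Q,W)$. Let
$$\mathcal D=\{(Q,W):\tfrac12I\preceq Q\preceq2\kappa^2I,\ \|W\|\le2L\kappa^2\}.$$
The hidden pair of a piece makes the matrix in (10) at least $\frac\delta2I$. So the Frobenius ball of radius $\delta/(4L)$ around it lies in $\mathcal D$ and satisfies (10) throughout the piece.

Run the ellipsoid method from a ball centered at $(I,0)$ that contains $\mathcal D$. Before each round, cut until the center lies in $\mathcal D$, and output $K_t=WQ^{-1}$ for that center. If (10) then fails, make the corresponding cut. Restart whenever the volume falls below that of a ball of radius $\delta/(4L)$.

A run makes $O(D^2\log(DL\kappa/\delta))$ cuts, and a run started inside a piece cannot end inside it. So each piece has $O(D^2\log(DL\kappa/\delta))$ failing rounds.

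A failing round has closed-loop norm at most $5L\kappa^2$. Between failures the center is constant, so $k$ consecutive successful rounds have a product of norm at most $2\kappa\rho^k$. The product over any subinterval $J$ of a piece therefore has norm at most $e^{\Gamma'}\rho^{|J|}$. Combine the pieces as in (6). ∎

### C.2 Proof of Theorem 4.5

Fix a gain $K$ and write $\Lambda(I)=\Lambda_{\varepsilon/2}(K,I)$, with $\Lambda(\emptyset)=0$. This function is subadditive over adjacent intervals. We show that it is also nearly additive.

For any matrices $U,V$, some rank-one $\Delta$ of norm $\varepsilon/2$ satisfies $\|U\Delta V\|=\frac\varepsilon2\|U\|\|V\|$. By the triangle inequality, one of the two matrices $U(A_r^K\pm\Delta)V$ has at least this norm. Hence, for $r\le s$,
$$\Lambda([1,s])\ge\Lambda([1,r-1])+\ln(\varepsilon/2)+\Lambda([r+1,s]). \tag{11}$$

Define $\ell_t(K)=\Lambda([1,t])-\Lambda([1,t-1])$, which is known after round $t$. By (11) and subadditivity, it lies in $[\ln(\varepsilon/2),\ln(3L)]$, an interval of length $b$. Since $\Lambda([r,s])\le\ln(3L)+\Lambda([r+1,s])$, the same two facts give
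$$\sum_{t\in I}\ell_t(K)\le\Lambda_{\varepsilon/2}(K,I)\le b+\sum_{t\in I}\ell_t(K). \tag{12}$$

Apply Fact 2.1 with these losses to an $\varepsilon/2$-net of $\mathcal K$, which has size at most $e^{nb}$, and sample $K_t$ lazily. Split $I$ at the switches and apply the right inequality in (12) to each part:
$$\ln\Big\|\prod_{t\in I}A_t^{K_t}\Big\|\le\sum_{t\in I}\ell_t(K_t)+b\,(1+\#\text{switches in }I).$$
By Fact 2.1 and the left inequality in (12), the expectation is at most
$$\Lambda_{\varepsilon/2}(K',I)+O\Big(b\sqrt{|I|(nb+\log T)}\Big)$$
for every net point $K'$. If $\|K'-K\|\le\varepsilon/2$, then $\Lambda_{\varepsilon/2}(K',I)\le\Lambda_\varepsilon(K,I)$, which completes the proof. ∎
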